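# THE COST OF AN UNKNOWN INPUT DISTRIBUTION IN ACTIVE LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider active learning of a correctly specified Gaussian linear regression with $d$ parameters on a compact input space. The loss is averaged over an unknown input distribution $q$. Each of $T\ge2d$ observations is taken either at a freely chosen input or at a random input from $q$. Let $\Phi(q)/2T$ be the first-order risk of the optimal design for known $q$. For every such model and $2\le\phi\le d$, the minimax risk over $\{q:\Phi(q)\le\phi\}$ is of order $\phi/T+d\sqrt\phi/T^{3/2}$. When $\phi\to\infty$ and $d\ll T\ll d^2/\phi$, we find the exact constant, which does not depend on the regression functions, and show that the optimal pilot sample from $q$ has asymptotic size $T/3$. In models with an intercept, the risk for known $q$ is attainable up to a factor $1+o(1)$, uniformly in $q$, if and only if $T/d^2\to\infty$.

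*Key words and phrases:* Active learning, minimax risk, optimal experimental design, pilot sample, missing mass.

## 1. Introduction

We treat the estimation of the system
$$y=\theta'f(x)+\epsilon,\qquad \epsilon\sim N(0,1),\qquad \theta\in\mathrm R^d,\quad d\ge2 .$$
The input $x$ lies in a compact metric space, and the components of $f$ are continuous and linearly independent. We say that the model has an *intercept* if their span contains the constant functions. For a probability measure $\xi$ on the inputs, put $H(\xi)=\int ff'\,d\xi$. Future inputs follow an arbitrary unknown probability measure $q$, and we write $G=H(q)$. The Kullback-Leibler loss under $q$ is $\frac12(\hat\theta-\theta)'G(\hat\theta-\theta)$.

The learner makes $T$ observations. At an *active* observation it chooses any input. At a *passive* observation the input is drawn from $q$, and this is the only source of information about $q$. A strategy $\mathcal A$ is a sequential, possibly randomized, rule for these choices together with an estimator $\hat\theta$. We multiply its risk by $2T$ and write
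$$R(\mathcal A,q)=T\sup_\theta \mathrm E\{(\hat\theta-\theta)'G(\hat\theta-\theta)\}.$$
If $q$ is known, the best value is, up to a factor $T/(T-d+1)$,
$$\Phi(q)=\inf_\xi \mathrm{Tr}\,GH(\xi)^{-1}\le d ,$$
where the infimum is over designs with $H(\xi)$ nonsingular. Active learning is most useful when $\Phi(q)$ is much smaller than $d$.

This sampling scheme is that of Kanamori (2002), who treats smooth parametric models and a parametric family of designs. His algorithm takes $t$ passive observations and then uses the estimated optimal design. For a fixed model and a fixed regular $q$, he shows that ignorance of $q$ costs nothing to first order. From the higher-order terms he recommends $t$ of order $T^{1/2}$ or $T^{3/5}$.

We ask how large $T$ must be, compared with $d$, before ignorance of $q$ becomes harmless, and how the observations should be divided until then. For linear models with an intercept and unrestricted designs, the threshold is $T\asymp d^2$, whatever $f$ is. For $2d\le T\le d^2$, the best strategy loses a factor of order $d/\sqrt T$ at the worst $q$. We also determine the minimax risk over $\{q:\Phi(q)\le\phi\}$, with its exact constant when $\phi\to\infty$ and $d\ll T\ll d^2/\phi$. In that range one third of the observations should be passive.

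The criterion $\Phi$ belongs to classical design theory (Fedorov (1972)), and Fukumizu (1996) used it for active learning. Chaudhuri *et al.* (2015) give finite-sample bounds with this leading term when the target is the uniform distribution on a given pool, and hence known. Chen and Price (2019) allow an unknown input distribution. Their number of labels is proportional to $d$, and their number of unlabelled points depends on a condition number of $q$. Ruan *et al.* (2021) learn a design for a different criterion from polynomially many samples, and protect rarely seen directions by mixing in the Kiefer-Wolfowitz design. We use the same device. Carpentier and Munos (2012) and Fontaine *et al.* (2021) study allocation problems in which the noise variances are unknown. Our bounds contain no condition number and no logarithmic factor, and our lower bounds cover all sequential strategies and all estimators.

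Section 2 gives the properties of optimal designs that we need. Section 3 contains the algorithm and the main theorems. Section 4 shows by examples that above the threshold the order of the excess risk depends on the model. The longer proofs are in the Appendix.

## 2. Optimal designs and their stability

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $\asymp$ means equality up to such constants.

Let $\xi_D$ be a D-optimal design. By Kiefer and Wolfowitz (1960), $f(x)'H(\xi_D)^{-1}f(x)\le d$ for all $x$, with equality on the support of $\xi_D$. The problem is invariant under linear changes of the parameter, so we assume
$$H(\xi_D)=I/d,\qquad \|f(x)\|\le1\ \text{ for all }x. \tag{2.1}$$
Let $\mathcal H$ be the compact convex set of all matrices $H(\xi)$. For $S\succeq0$ define $\Psi(S)\ge0$ by $\Psi(S)^2=\inf\mathrm{Tr}\,SH^{-1}$, the infimum being over nonsingular $H\in\mathcal H$. Thus $\Phi(q)=\Psi(G)^2$, and $\Psi^2$ is concave, increasing and homogeneous of degree one. For $S\succ0$, compactness and strict convexity give a unique minimizer, denoted by $H[S]$.

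LEMMA 2.1.

(a) $\Psi(S+\tilde S)\le\Psi(S)+\Psi(\tilde S)$.

(b) $\mathrm{Tr}\,S^{1/2}\le\Psi(S)\le(d\,\mathrm{Tr}\,S)^{1/2}$. *In particular $\Psi(I)=d$, and $\Psi$ is continuous.*

(c) $\Psi(f(x)f(x)')\le1$ *for all $x$.*

(d) *If the model has an intercept, then $\Phi(q)\ge1$ for all $q$.*

PROOF. Mixing two designs with weights $\alpha$ and $1-\alpha$ gives $\Psi(S+\tilde S)^2\le\Psi(S)^2/\alpha+\Psi(\tilde S)^2/(1-\alpha)$. Minimizing over $\alpha$ gives (a).

The lower bound in (b) follows from $(\mathrm{Tr}\,S^{1/2})^2\le\mathrm{Tr}\,SH^{-1}\cdot\mathrm{Tr}\,H$ and $\mathrm{Tr}\,H\le1$. The upper bound follows by taking $H=I/d$. Continuity follows from (a) and $S\preceq\tilde S+\|S-\tilde S\|I$.

For (c), the matrix $H=\alpha ff'+(1-\alpha)I/d$ satisfies $f'H^{-1}f\le1/\alpha$, and we let $\alpha\to1$. For (d), if $v'f\equiv1$, then $1=(v'f)^2\le(v'Hv)(f'H^{-1}f)=f'H^{-1}f$. ∎

To turn a design into actual inputs we use volume sampling. The next lemma is known (Dereziński *et al.* (2018); see also Nikolov *et al.* (2019)).

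LEMMA 2.2. *Let $H(\xi)\succ0$ and $n\ge d$. Put $V=\sum_{j\le n}f(x_j)f(x_j)'$, and draw $(x_1,\dots,x_n)$ with density proportional to $\det V$ with respect to $\xi^{\otimes n}$. Then $\mathrm E\,V^{-1}\preceq H(\xi)^{-1}/(n-d+1)$.*

PROOF. Let $\mathrm E_0$ be the mean under $\xi^{\otimes n}$. By the Cauchy-Binet formula, the $\mathrm E_0$-mean of a minor of $V$ of order $k$ is $n!/(n-k)!$ times the same minor of $H(\xi)$. Since $\mathrm{adj}\,V\succeq0$, we have $\mathrm E\,V^{-1}\preceq\mathrm E_0\,\mathrm{adj}\,V/\mathrm E_0\det V$, which is the stated bound. ∎

Together with a Bayes bound given in Appendix A.4, this justifies the benchmark $\Phi$. For each fixed $q$ and $T\ge d$,
$$\Phi(q)\le\inf_{\mathcal A}R(\mathcal A,q)\le\frac{T}{T-d+1}\Phi(q). \tag{2.2}$$

The next lemma limits the effect of one additional observation on the optimal design.

LEMMA 2.3. *Let $S\succ0$, $f=f(x)$ and $\tilde S=S+ff'$. Put $H=H[S]$, $\tilde H=H[\tilde S]$ and $\psi=\Psi(\tilde S)$. Then*
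$$f'H^{-1}f\le f'\tilde H^{-1}f+\psi\,f'S^{-1}f, \tag{2.3}$$
*and for every vector $a$,*
$$a'H^{-1}a\le2a'\tilde H^{-1}a+\tfrac12\psi\,a'S^{-1}a. \tag{2.4}$$

The last lemma bounds the part of a new input that the earlier inputs leave unexplained. Let $x_1,x_2,\dots$ be independent with law $q$, and put $f_j=f(x_j)$ and $S_t=\sum_{j\le t}f_jf_j'$.

LEMMA 2.4. *Let $0<\eta<1$, $\mu=\eta^2$ and $\Lambda_t=\mu(S_t+\mu I)^{-1}$. For $t\ge1$,*
$$\mathrm E\,\mathrm{Tr}\,G\Lambda_t\le\frac{\mathrm{Tr}\,G^{1/2}}{\sqrt{2e(1-\eta)t}} .$$

As $\eta\to0$, the left side tends to the mean squared distance from $f_{t+1}$ to the span of $f_1,\dots,f_t$. If $f$ takes orthonormal values, this is the expected missing mass (see Berend and Kontorovich (2012)). The uniform distribution on $2t$ orthonormal vectors, with $t$ large, shows that $2e$ cannot be increased. The proof follows the mean residual one observation at a time, as Chen *et al.* (2025) do for randomly pivoted Cholesky factorization. We track its trace and the trace of its square root together.

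## 3. Active learning algorithm and minimax risk

The following algorithm modifies Kanamori's two-stage procedure by shrinking it towards the D-optimal design. Its parameters satisfy $1\le t\le T-d$, $\lambda>0$ and $0<\eta\le1$.

**ALD($t,\lambda,\eta$)**

*Step* 1. Take $t$ passive observations and form $S_t$.

*Step* 2. Choose measurably a design $\xi^\circ$ with $H(\xi^\circ)=H[S_t+\lambda I]$. Put $\hat\xi=\eta\xi^\circ+(1-\eta)\xi_D$.

*Step* 3. Draw the other $T-t$ inputs from $\hat\xi$ by the method of Lemma 2.2, and observe their outputs.

*Step* 4. Return the least squares estimator from all $T$ observations.

The inputs do not depend on the outputs, and the observations of Step 1 can only reduce the covariance of the estimator. Hence Lemma 2.2 gives
$$R(\mathrm{ALD},q)\le\frac{T}{T-t-d+1}\,\mathrm E\,\mathrm{Tr}\,GH(\hat\xi)^{-1}. \tag{3.1}$$

LEMMA 3.1. *If $\lambda=\eta=1$, then*
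$$\mathrm E\,\mathrm{Tr}\,GH(\hat\xi)^{-1}\le\Big(\sqrt{\Phi(q)}+\frac{2d}{\sqrt{t+1}}\Big)^2. \tag{3.2}$$
*If $\lambda=d^{-2}$, $\eta\le1/2$ and $\phi\ge\max\{1,\Phi(q)\}$, then*
$$\mathrm E\,\mathrm{Tr}\,GH(\hat\xi)^{-1}\le\frac{36\phi}{\eta^5}+\frac{d}{(1-\eta)^{3/2}}\sqrt{\frac{\phi}{2et}} . \tag{3.3}$$

Define the minimax risk by
$$R_T(\phi)=\inf_{\mathcal A}\ \sup_{q:\,\Phi(q)\le\phi}R(\mathcal A,q).$$

THEOREM 3.1. *For every model of Section 1, $T\ge2d$ and $2\le\phi\le d$,*
$$R_T(\phi)\asymp\phi+d\sqrt{\phi/T}.$$
*The algorithm* ALD$(\lceil T/3\rceil,d^{-2},1/2)$ *attains this order for all such $\phi$ simultaneously.*

When the second term dominates, (3.1) and (3.3) give a bound proportional to $1/\{(1-w)\sqrt w\}$, where $w=t/T$. This is smallest at $w=1/3$. The next theorem shows that, for large $\phi$ and $T/d$, no strategy improves on the resulting constant in any model.

THEOREM 3.2. *Consider any sequence of models and of values $T,\phi$ such that*
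$$\phi\to\infty,\qquad d/T\to0,\qquad \phi T/d^2\to0 .$$
*Then*
$$R_T(\phi)=(1+o(1))\sqrt{\frac{27}{8e}}\;d\sqrt{\frac{\phi}{T}}, \tag{3.4}$$
*and* ALD$(\lceil T/3\rceil,d^{-2},\eta)$ *with $\eta=(\phi T/d^2)^{1/12}$ attains this value.*

*Moreover, there are priors on $(\theta,q)$, supported on $\Phi(q)\le\phi$, with the following property. For every sequence of strategies attaining* (3.4), *the number $m$ of passive observations satisfies $m/T\to1/3$ in probability under these priors. In particular, a nonrandom $m$ must be $(1+o(1))T/3$.*

We next compare the learner, at each $q$, with one who knows $q$. For a model with an intercept, put
$$\rho_T=\inf_{\mathcal A}\sup_q\frac{R(\mathcal A,q)}{\Phi(q)},\qquad \delta=\frac d{\sqrt T}.$$

THEOREM 3.3. *For every model with an intercept and $T\ge2d$,*
$$c\,\delta\le\rho_T-1\le C\max\{\delta,\delta^{2/3}\}. \tag{3.5}$$
*For $T\ge d^2$, the algorithm* ALD$(\lfloor(dT)^{2/3}/4\rfloor,1,1)$ *satisfies the upper bound.*

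COROLLARY 3.1. *Along any sequence of models with an intercept and $T\ge2d$, we have $\rho_T\to1$ if and only if $T/d^2\to\infty$. For $2d\le T\le d^2$, we have $\rho_T\asymp d/\sqrt T$.*

The corollary is immediate from (3.5). It applies, for instance, to polynomial regression on an interval, the model of Example 2 in Kanamori (2002), in every degree $d-1\ge1$.

## 4. Examples

The two sides of (3.5) have different orders when $T\gg d^2$. Each is attained, so neither can be improved without a condition on the model.

*Example* 1. (One-way layout) Let the inputs be $1,\dots,d$, and let $f(i)$ be the $i$th unit vector. This is also regression on step functions with $d$ fixed cells. Lemma 2.1 gives $\Phi(q)=(\sum_i\sqrt{q_i})^2$. For $T\ge d^2$,
$$\rho_T-1\asymp d/\sqrt T. \tag{4.1}$$
Here a large passive sample can be absorbed into the final allocation without waste.

*Example* 2. (Linear splines) Let $d\ge3$, $x\in[1,d]$ and $f_i(x)=\max\{0,1-|x-i|\}$. For $T\ge d^2$,
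$$\rho_T-1\asymp(d^2/T)^{1/3}. \tag{4.2}$$
Here a passive input between two knots can be less useful than an input at a knot, so that learning $q$ wastes part of the budget.

For fixed $d$, (4.2) says that the worst-case second-order term of the Kullback-Leibler risk is of order $T^{-4/3}$. This exceeds the terms $O(T^{-3/2})$ and $O(T^{-8/5})$ of Kanamori (2002). There is no conflict, since those expansions concern a fixed $q$ with nonsingular information matrix, whereas the least favourable $q$ changes with $T$.

## 5. Conclusion

In Gaussian linear regression with an intercept and free choice of inputs, ignorance of the input distribution is uniformly negligible exactly when $T\gg d^2$. The obstacle is a set of inputs of probability about $1/T$ each. A learner who knows $q$ can cover them cheaply. A learner who has not seen them must protect itself in all $d$ directions. In the range of Theorem 3.2 this effect determines the minimax risk, including its constant, and calls for a pilot sample of size $T/3$.

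We have not treated nonlinear models or restricted families of designs. For $T\gg d^2$, the exact order of $\rho_T-1$ in a general given model also remains open.

## Appendix: Proofs

### A.1 Proof of Lemma 2.3

Optimality of $H=H[S]$ on the convex set $\mathcal H$ gives
$$\mathrm{Tr}\,H^{-1}SH^{-1}(H_1-H)\le0\quad\text{for all }H_1\in\mathcal H. \tag{A.1}$$
Put $\Delta=H^{-1}-\tilde H^{-1}$ and $\mathcal E=-\mathrm{Tr}\,S\Delta\ge0$. The identity $\Delta\tilde H\Delta=H^{-1}(\tilde H-H)H^{-1}-\Delta$ and (A.1) give $\mathrm{Tr}\,S\Delta\tilde H\Delta\le\mathcal E$. The left side is the squared Frobenius norm of $S^{1/2}\Delta\tilde H^{1/2}$. Therefore
$$(a'\Delta a)^2\le\mathcal E\,(a'S^{-1}a)(a'\tilde H^{-1}a)\quad\text{for all }a. \tag{A.2}$$

By Lemma 2.1(a) and (c), $0\le\psi-\Psi(S)\le1$. Hence $\mathcal E\le\psi^2-\Psi(S)^2\le2\psi$. Substituting in (A.2) and using $\sqrt{2XY}\le X/2+Y$ gives (2.4).

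Optimality of $\tilde H$ gives $\mathrm{Tr}\,\tilde S\Delta\ge0$, that is, $\mathcal E\le f'\Delta f$. So (A.2) with $a=f$ yields
$$f'\Delta f\le(f'S^{-1}f)(f'\tilde H^{-1}f).$$
Finally, (A.1) for $\tilde S$, with $H_1=ff'$, gives $f'\tilde H^{-1}\tilde S\tilde H^{-1}f\le\psi^2$. Since $\tilde S\succeq ff'$, we get $f'\tilde H^{-1}f\le\psi$, and (2.3) follows. ∎

### A.2 Proof of Lemma 2.4

We may assume $G\ne0$. With $\Lambda_0=I$, put
$$M_k=\Lambda_k^{1/2}G\Lambda_k^{1/2},\qquad \alpha_k=\mathrm E\,\mathrm{Tr}\,M_k,\qquad \beta_k=\mathrm E\,\mathrm{Tr}\,M_k^{1/2},\qquad z_k=(\alpha_k/\beta_k)^2 .$$
The eigenvalues of $M_k$ are at most one, so $0<z_k\le1$. We claim that
$$\alpha_{k+1}\le\{1-(1-\eta)z_k\}\alpha_k,\qquad \beta_{k+1}\le\{1-(1-\eta)z_k\}\beta_k. \tag{A.3}$$

Let $B=M_k^{1/2}$, with Moore-Penrose inverse $B^+$, and let $g=\Lambda_k^{1/2}f_{k+1}$. Then $\|g\|\le1$, and the mean of $gg'$ given $f_1,\dots,f_k$ is $M_k$. In particular $g$ lies in the range of $B$ almost surely. If $g=0$, then $M_{k+1}=M_k$, and the ratio in (A.5) below is read as zero. Otherwise put $u=g/\|g\|$ and
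$$\Gamma=(I+gg'/\mu)^{-1/2}=I-\gamma uu',\qquad \gamma=1-(1+\|g\|^2/\mu)^{-1/2}.$$
As a function of $\|g\|^2\in[0,1]$, $\gamma$ is concave, vanishes at $0$, and is at least $1-\eta$ at $1$. Hence $\gamma\ge(1-\eta)\|g\|^2$.

Since $\Lambda_{k+1}=\Lambda_k^{1/2}\Gamma^2\Lambda_k^{1/2}$, the matrices $M_{k+1}$ and $\Gamma M_k\Gamma$ have the same eigenvalues. From $\Gamma^2\preceq\Gamma$ we get
$$\mathrm{Tr}\,M_{k+1}\le\mathrm{Tr}\,M_k-(1-\eta)\,g'M_kg. \tag{A.4}$$
Next let $v=1/(u'B^+u)$, so that $B-vuu'\succeq0$. Writing $\|\cdot\|_1$ for the sum of the singular values, we have
$$\mathrm{Tr}\,M_{k+1}^{1/2}=\|\Gamma B\|_1\le\|\Gamma(B-vuu')\|_1+v\|\Gamma uu'\|_1\le(\mathrm{Tr}\,B-v)+v(1-\gamma).$$
Thus
$$\mathrm{Tr}\,M_{k+1}^{1/2}\le\mathrm{Tr}\,M_k^{1/2}-(1-\eta)\frac{\|g\|^4}{g'B^+g}. \tag{A.5}$$

Now $\mathrm E\|g\|^2=\alpha_k$ and $\mathrm E\,g'B^+g=\beta_k$. By the Cauchy-Schwarz inequality, the ratio in (A.5) has mean at least $\alpha_k^2/\beta_k=z_k\beta_k$. Hölder's inequality gives $\alpha_k\le\beta_k^{2/3}(\mathrm E\,\mathrm{Tr}\,M_k^2)^{1/3}$, so $\mathrm E\,g'M_kg=\mathrm E\,\mathrm{Tr}\,M_k^2\ge z_k\alpha_k$. Taking means in (A.4) and (A.5) proves (A.3).

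Let $z_j$ be the smallest of $z_0,\dots,z_t$, and put $r=1-(1-\eta)z_j$. Use the first inequality of (A.3) after time $j$ and the second before it:
$$\alpha_t\le r^{t-j}\alpha_j=r^{t-j}\sqrt{z_j}\,\beta_j\le r^t\sqrt{z_j}\,\beta_0\le\beta_0\max_{z\ge0}\sqrt z\,e^{-(1-\eta)tz}.$$
The maximum equals $\{2e(1-\eta)t\}^{-1/2}$, and $\beta_0=\mathrm{Tr}\,G^{1/2}$. ∎

### A.3 Proof of Lemma 3.1 and of the upper bounds

Let $n=t+1$, where $x_n$ is an extra independent draw from $q$ used only in the proof. For $i\le n$ put
$$A_i=S_n-f_if_i',\quad H_i=H[A_i+\lambda I],\quad \tilde H=H[S_n+\lambda I],\quad \psi=\Psi(S_n+\lambda I).$$
Then $H(\xi^\circ)=H_n$, and the quantity to be bounded is $\mathrm E\,f_n'H(\hat\xi)^{-1}f_n$. Concavity gives $\mathrm E\,\Psi(S_n)^2\le n\Phi(q)$. With Lemma 2.1 we obtain
$$\mathrm{Tr}\,S_n\tilde H^{-1}\le\psi^2,\qquad (\mathrm E\,\psi^2)^{1/2}\le\sqrt{n\Phi(q)}+d\sqrt\lambda . \tag{A.6}$$
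For any $\mu>0$, the Sherman-Morrison formula gives
$$(A_i+\mu I)^{-1}f_i=c_i(S_n+\mu I)^{-1}f_i,\qquad 1\le c_i\le1+1/\mu. \tag{A.7}$$

*Proof of* (3.2). By (A.7) with $\mu=1$, we have $\sum_if_i'(A_i+I)^{-1}f_i\le2d$. Summing (2.3) over $i$ therefore gives
$$\sum_if_i'H_i^{-1}f_i\le\psi^2+2d\psi\le(\psi+d)^2 .$$
The $n$ terms on the left have the same mean, so (3.2) follows from (A.6).

*Proof of* (3.3). Let $\mu=\eta^2\le1/4$, and split $f_i=a_i+b_i$ with
$$a_i=A_i(A_i+\mu I)^{-1}f_i,\qquad b_i=\mu(A_i+\mu I)^{-1}f_i .$$
For positive definite $X,Y$, the Cauchy-Schwarz inequality gives $(a+b)'(X+Y)^{-1}(a+b)\le a'X^{-1}a+b'Y^{-1}b$. Since $H(\hat\xi)=\eta H_n+(1-\eta)I/d$,
$$f_n'H(\hat\xi)^{-1}f_n\le\frac1\eta\,a_n'H_n^{-1}a_n+\frac d{1-\eta}\|b_n\|^2. \tag{A.8}$$
Here $\mathrm E\|b_n\|^2=\mathrm E\,\mathrm{Tr}\,G\Lambda_t^2\le\mathrm E\,\mathrm{Tr}\,G\Lambda_t$ and $\mathrm{Tr}\,G^{1/2}\le\sqrt\phi$. So Lemma 2.4 gives the second term of (3.3).

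For the first term, (A.7) shows that $b_i=c_i\Lambda_nf_i$ with $c_i\le5/(4\mu)$. Also $\Lambda_nS_n\Lambda_n\preceq S_n$, because the two matrices commute. Hence
$$\sum_ia_ia_i'\preceq2S_n+2\sum_ib_ib_i'\preceq4\mu^{-2}S_n,$$
and so $\sum_ia_i'\tilde H^{-1}a_i\le4\mu^{-2}\psi^2$. Further, by (A.7), the inequality $z/(z+\mu)\le\frac12\sqrt{z/\mu}$ and Lemma 2.1(b),
$$\sum_ia_i'(A_i+\lambda I)^{-1}a_i\le\sum_if_i'(A_i+\mu I)^{-1}f_i\le\frac5{4\mu}\mathrm{Tr}\,S_n(S_n+\mu I)^{-1}\le\mu^{-2}\psi .$$
Summing (2.4) now gives $\sum_ia_i'H_i^{-1}a_i\le9\mu^{-2}\psi^2$. By (A.6), $\mathrm E\,\psi^2\le4n\phi$. By symmetry, $\mathrm E\,a_n'H_n^{-1}a_n\le36\eta^{-4}\phi$, and (3.3) follows from (A.8). ∎

*Upper bounds in Theorems* 3.1 *and* 3.2. With $t=\lceil T/3\rceil$, (3.1) and (3.3) give
$$R(\mathrm{ALD},q)\le\Big(\frac23-\frac dT\Big)^{-1}\Big\{\frac{36\phi}{\eta^5}+\frac d{(1-\eta)^{3/2}}\sqrt{\frac{3\phi}{2eT}}\Big\}. \tag{A.9}$$
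Taking $\eta=1/2$ gives the upper bound of Theorem 3.1. With the $\eta$ of Theorem 3.2, we have $\eta\to0$ and $\eta^{-5}\phi=\eta\,d\sqrt{\phi/T}$. This gives the upper bound in (3.4), because $\frac32\sqrt{3/(2e)}=\sqrt{27/(8e)}$.

*Upper bound in Theorem* 3.3. For $\delta\ge1$, use (A.9) with $\eta=1/2$ and $\phi=\Phi(q)\ge1$. For $\delta\le1$, the stated $t$ equals $\lfloor T\delta^{2/3}/4\rfloor$. It satisfies $t+d\le\frac34T\delta^{2/3}$ and $2d/\sqrt{t+1}\le4\delta^{2/3}$. Then (3.1) and (3.2) give
$$R(\mathrm{ALD},q)/\Phi(q)\le(1+3\delta^{2/3})(1+4\delta^{2/3})^2\le1+C\delta^{2/3}.\qquad∎$$

### A.4 A family of priors

Fix a distribution $q_0$ with $G_0=H(q_0)$, an integer $K\ge0$, and numbers $p,\tau>0$ and $\pi\in(0,1]$ with $Kp<1$. Let $\nu_1,\dots,\nu_K$ be independent random measures. With probability $\pi$, $\nu_k$ is the point mass at an input drawn from $\xi_D$, and otherwise $\nu_k=q_0$. Let $L$ be the number of indices of the first kind. Put
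$$q=(1-Kp)q_0+p\sum_{k=1}^K\nu_k,$$
and let $\theta\sim N(0,\tau^{-1}I)$ independently. By Lemma 2.1,
$$\sqrt{\Phi(q)}\le\sqrt{\Phi(q_0)}+L\sqrt p . \tag{A.10}$$

A passive input is generated as follows. Draw a label, equal to $0$ with probability $1-Kp$ and to each of $1,\dots,K$ with probability $p$. Then sample from the corresponding measure, which is $q_0$ for label $0$.

Fix a strategy. Let $\mathcal F$ be generated by its randomization, the data, the labels drawn, and the measures $\nu_k$ carrying those labels. We use the following notation:

- $m$ is the number of passive observations, and $m_0$ is the number with label $0$;
- $U$ is the number of labels among $1,\dots,K$ that are never drawn;
- $V=\sum_{j\le T}f(x_j)f(x_j)'$, the sum being over all observed inputs.

The joint likelihood is a product of a factor involving $\theta$ and a factor involving the $\nu_k$. So $\theta$ and $q$ are independent given $\mathcal F$, the conditional covariance of $\theta$ is $(V+\tau I)^{-1}$, and the $U$ unseen measures keep their prior law. With $\bar G=\mathrm E(G\mid\mathcal F)$ and $\bar L=\mathrm E(L\mid\mathcal F)$, it follows that
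$$\mathrm E\,R(\mathcal A,q)\ge T\,\mathrm E\,\mathrm{Tr}\,\bar G(V+\tau I)^{-1},\qquad \bar G\succeq(1-p\bar L)G_0+\frac{p\pi U}{d}I. \tag{A.11}$$

Take $K=0$. Since $(V+\tau I)/(T+\tau d)\in\mathcal H$, (A.11) gives $R(\mathcal A,q_0)\ge T\Phi(q_0)/(T+\tau d)$. Letting $\tau\to0$ proves the first inequality of (2.2).

### A.5 Lower bounds in Theorems 3.1 and 3.2

Along the segment from a point mass to $\xi_D$, the continuous function $\Phi$ goes from a value at most $1$ to the value $d$. It therefore takes the value $\phi$, and (2.2) gives $R_T(\phi)\ge\phi$.

Now let $q_0$ be the point mass at an input $x_0$ with $f(x_0)\ne0$. In A.4 take
$$\pi=\tau=1,\qquad s=\frac3{2T},\qquad K=\Big\lfloor\frac{\sqrt\phi-1}{\sqrt s}\Big\rfloor,\qquad p=\frac s{1+Ks}.$$
By (A.10), $\Phi(q)\le\phi$ always. If $K=0$, then $T<9$, so $d\sqrt{\phi/T}\le2\phi$ and the bound $R_T(\phi)\ge\phi$ suffices. Assume $K\ge1$.

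Let $P$ be the orthogonal projection onto $f(x_0)^\perp$. The Cauchy-Schwarz inequality gives
$$(d-1)^2\le\mathrm{Tr}\,P(V+I)\cdot\mathrm{Tr}(V+I)^{-1}\le(T-m_0+d)\,\mathrm{Tr}(V+I)^{-1}. \tag{A.12}$$

Consider the running value of $U(1+s)^{m_0}$ as the observations are made. An active observation leaves it unchanged. A passive observation lowers $U$ by one with probability $pU$, and raises $m_0$ by one with probability $1-Kp=p/s$. These two effects cancel in the mean, so the process is a martingale under every strategy. Hence the final value $Y=U(1+s)^{m_0}/K$ has mean one.

Put $w=m_0/T$ and $h(w)=(1+d/T-w)e^{3w/2}$. Since $U\ge KYe^{-3w/2}$, (A.11) and (A.12) give
$$\mathrm E\,R(\mathcal A,q)\ge Kp\,\frac{(d-1)^2}{d}\,\mathrm E\frac{Y}{h(w)}\ge\frac{Kp\,(d-1)^2}{d\,h^*}, \tag{A.13}$$
where
$$h^*=\max_wh(w)=h\Big(\frac13+\frac dT\Big)=\frac23\exp\Big(\frac12+\frac{3d}{2T}\Big).$$
Under the assumptions of Theorem 3.1, we have $\sqrt{\phi s}/7\le Ks\le1$ and $h^*\le C$. So (A.13) is at least $c\,d\sqrt{\phi/T}$, which proves that theorem.

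Under the assumptions of Theorem 3.2, $\phi/T=(\phi T/d^2)(d/T)^2\to0$. Hence $K\to\infty$, $Kp\sim\sqrt{3\phi/(2T)}\to0$ and $h^*\to\frac23\sqrt e$. So (A.13) gives the lower bound in (3.4).

Finally, suppose that a sequence of strategies attains (3.4). Then (A.13) forces
$$\mathrm E\big[Y\{h^*/h(w)-1\}\big]\to0, \tag{A.14}$$
and the integrand is nonnegative. Generate $T$ independent labels in advance, to be used in order, and let $U^*$ count the labels among $1,\dots,K$ that are absent from this list. Then $Y\ge U/K\ge U^*/K$. The ratio $U^*/K$ has mean $(1-p)^T\to e^{-3/2}$. Its variance is at most $1/K$, because the indicators of absence are negatively correlated. So $Y\ge e^{-2}$ with probability tending to one, and (A.14) gives $h(w)/h^*\to1$ in probability.

On $[0,1]$, $h$ converges uniformly to $(1-w)e^{3w/2}$, whose only maximizer is $1/3$. Hence $w\to1/3$ in probability. Since $\mathrm E(m-m_0)\le KpT=o(T)$, the same holds for $m/T$. ∎

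### A.6 Lower bounds in Theorem 3.3 and Example 2

Let $P$ now be the orthogonal projection onto the kernel of $G_0$. Suppose that $q_0$ and $\kappa>0$ are such that $W=\kappa G_0+P$ and $\Phi_0=\kappa(\mathrm{Tr}\,G_0)^2$ satisfy
$$f(x)'Wf(x)\le1\ \text{ for all }x,\qquad \Phi(q_0)\le\Phi_0,\qquad 1\le\Phi_0\le2,\qquad \mathrm{Tr}\,P\ge d/3 .$$
Put $b=1-\mathrm{Tr}\,WG_0$. We use two such choices.

(i) In any model, let $q_0$ be the point mass at a support point of $\xi_D$, and let $\kappa=1$. Then $W=I$, $\Phi_0=1$ and $b=0$.

(ii) In Example 2, (2.1) holds with $\xi_D$ uniform on the knots. Let $q_0$ be uniform on $[1,2]$, and let $\kappa=3$. The nonzero block of $G_0$ has diagonal entries $1/3$ and off-diagonal entries $1/6$, so $\Phi_0=4/3$. Designs approaching equal masses at $1$ and $2$ show that $\Phi(q_0)\le4/3$. We have $f'Wf=1-(x-1)(2-x)$ on $[1,2]$ and $f'Wf=\|f\|^2$ elsewhere. So the conditions hold, with $b=1/6$.

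In A.4 take $K=d$, $\pi=70^{-2}$ and $p=\omega^2/d^2$, where $0<\omega\le1$. Then $Kp\le\omega/2$. Since $L$ is binomial with parameters $d$ and $\pi$, (A.10) gives
$$\mathrm E\,\Phi(q)\le\Phi_0+5\pi\omega. \tag{A.15}$$

By (A.11), $\bar G\succeq G_1:=(1-p\bar L)G_0+(p\pi U/d)P$. Put $J=\mathrm{Tr}\,G_1^{1/2}W^{1/2}$. Then
$$J\ge\sqrt{(1-p\bar L)\Phi_0}+\tfrac13\sqrt\pi\,\omega\,U/d,\qquad J^2\ge\tfrac12 .$$
Let $\bar m=\mathrm E\,m$. Each passive observation reveals a new nonzero label with probability at most $dp$, so $\mathrm E\,U/d\ge(1-p\bar m)_+$. Hence
$$\mathrm E\,J^2\ge\Phi_0-2\pi\omega+0.4\sqrt\pi\,\omega\,(1-p\bar m)_+ .$$

Let $D=\sum_{j\le T}\{1-f(x_j)'Wf(x_j)\}$. All its terms are nonnegative, and a passive observation has label $0$ with probability at least $1/2$. Thus $\mathrm E\,D\ge b\bar m/2$. Take $\tau$ so small that $T_\tau=T+\tau\,\mathrm{Tr}\,W\le2T$. By the Cauchy-Schwarz inequality,
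$$\mathrm{Tr}\,G_1(V+\tau I)^{-1}\ge\frac{J^2}{\mathrm{Tr}\,W(V+\tau I)}=\frac{J^2}{T_\tau-D}\ge\frac1{T_\tau}\Big(J^2+\frac D{4T}\Big).$$
Together with (A.11), this gives
$$\frac{T_\tau}T\,\mathrm E\,R(\mathcal A,q)\ge\Phi_0-2\pi\omega+\Big\{\frac{\omega}{175}(1-p\bar m)_++\frac{b\bar m}{8T}\Big\}. \tag{A.16}$$

We choose $\omega$ so that the expression in braces is at least $\omega/350$ for every $\bar m\in[0,T]$. This is true whenever $p\bar m\le1/2$.

- In case (i), take $\omega=\min\{1,\delta/2\}$. Then $p\bar m\le pT\le1/4$.
- In case (ii), with $\delta\le1$, take $\omega=\delta^{2/3}$. Then $pT=1/\omega$, so $p\bar m>1/2$ implies $b\bar m/(8T)>\omega/96$.

Since $\sup_qR/\Phi\ge\mathrm E\,R/\mathrm E\,\Phi$ and $7\pi=1/700$, (A.15) and (A.16) give, as $\tau\to0$,
$$\rho_T\ge1+\omega/2100 .$$

Case (ii) proves the lower bound in (4.2), and Theorem 3.3 supplies the upper bound. Case (i) proves the lower bound in (3.5) for $\delta\le2$. For $\delta>2$, it gives $\rho_T-1\ge\rho_T/2101$, while Theorem 3.1 gives $\rho_T\ge R_T(2)/2\ge c\delta$. This completes the proof of Theorem 3.3. ∎

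### A.7 Proof of (4.1)

By Theorem 3.3, only the upper bound for $T\ge4d^2$ remains. Let $N_i(t)$ count input $i$ among the first $t$ terms of an infinite sample from $q$. Put
$$s_i=\sqrt{N_i(t)+1},\qquad \sigma_i=\sqrt{tq_i},\qquad Z_t=\sum_is_i,\qquad \Xi=\sum_i\sup_{t\ge0}\frac{(s_i-\sigma_i)^2}{s_i}.$$

We first show that $(\mathrm E\,\Xi^4)^{1/4}\le Cd$. Let
$$\zeta_i=\sup_{t\ge0}\frac{|s_i^2-\sigma_i^2|}{(1+\sigma_i^2)^{3/4}}\ge1 .$$
On the range $2^j\le1+tq_i<2^{j+1}$, the inequalities of Doob and Rosenthal bound the $L^{16}$ norm of $\max_t|N_i(t)-tq_i|$ by $C2^{j/2}$. Summing over $j\ge0$ gives $\mathrm E\,\zeta_i^{16}\le C$.

If $s_i\ge\sigma_i/2$, then $5s_i^2\ge1+\sigma_i^2$, so $(s_i-\sigma_i)^2/s_i\le(s_i^2-\sigma_i^2)^2/s_i^3\le C\zeta_i^2$. Otherwise $\sigma_i>2$ and $\zeta_i\ge c\sqrt{\sigma_i}$, so $(s_i-\sigma_i)^2/s_i\le\sigma_i^2\le C\zeta_i^4$. Minkowski's inequality now gives the bound on $\Xi$.

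The strategy is as follows. Let $T_1=T-d$, and sample passively until the first $t$ with $\sqrt{t+1}\,(Z_t+1)>T_1$. At that time $t\ge1$ and $\sqrt t\,Z_t\le T_1$, because $Z_t\le Z_{t-1}+1$. Hence $N_i(t)\le\sqrt t\,s_i\le T_1s_i/Z_t$. We can therefore bring the count at every input $i$ up to $\lceil T_1s_i/Z_t\rceil$ within the budget $T$. Spend any remaining observations at input $1$, and estimate by the cell means. Then
$$R(\mathcal A,q)\le\frac T{T_1}\,\mathrm E\Big\{Z_t\sum_i\frac{q_i}{s_i}\Big\}.$$

Put $u=\sum_i\sigma_i=\sqrt{t\Phi(q)}\ge\sqrt t$. The identity $s_i+\sigma_i^2/s_i=2\sigma_i+(s_i-\sigma_i)^2/s_i$ gives $Z_t+t\sum_iq_i/s_i\le2u+\Xi$. By the inequality of arithmetic and geometric means,
$$Z_t\sum_i\frac{q_i}{s_i}\le\Phi(q)\Big(1+\frac{\Xi}{2u}\Big)^2 .$$
The stopping rule gives $T/2<3\sqrt t\,Z_t\le6u^2+3u\Xi$, so $1/u\le5/\sqrt T+12\,\Xi/T$. Therefore
$$\frac{R(\mathcal A,q)}{\Phi(q)}\le\Big(1+\frac{2d}T\Big)\,\mathrm E\Big(1+\frac{3\,\Xi}{\sqrt T}+\frac{6\,\Xi^2}T\Big)^2\le1+C\delta.\qquad∎$$
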